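# HOW GRADIENT DESCENT SPLITS FEATURES: A COUNTEREXAMPLE AND A SHORT CONVERGENCE PROOF FOR TWO-LAYER NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhu, Liu and Cevher (2025) study gradient descent (GD) for $m$ ReLU students and $k$ orthogonal ReLU teachers, from a small initialization with weak recovery. Their main theorem asserts that the loss decays as $O(T^{-3})$ and that each student's norm is determined, within a factor of four, by the size of its initial group. We show that this theorem is false, already for $k=2$ and $m=6$, so it cannot be reproved at full strength. We then give a short proof of both conclusions, with better constants, when the initial overlaps are nearly equal and, for $k\ge3$, the groups have nearly equal sizes. One analysis yields both results. Its phases are *collapse*, *splitting* and *local convergence*.

## 1 INTRODUCTION

A basic test of feature learning is whether GD recovers a target $f^\star(x)=\sum_{l=1}^k\phi(\langle v_l,x\rangle)$, where $\phi$ is the ReLU. We draw students $w_i(0)\sim\mathcal N(0,\sigma^2I_d)$ and iterate $W(T+1)=W(T)-\eta\nabla L(W(T))$ on

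$$L(W)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}R(x)^2,\qquad R(x)=\sum_{i=1}^m\phi(\langle w_i,x\rangle)-f^\star(x).$$

The teachers are orthogonal with common norm $\|v\|$, and $m,k=O(1)$. Let $v_{\tau_i}$ be the teacher nearest to $w_i(0)$, and let $m_l=\#\{i:\tau_i=l\}$.

Theorem 2 of Zhu, Liu and Cevher (2025), which we call the ZLC theorem, takes Assumptions 1–3 below, $d=\Omega(\log(m/\delta))$, and small $\sigma\sqrt d$ and $\eta$. It asserts that for some $T^\star$, with probability at least $1-\delta$, for all $T$ and $i$,

$$L(W(T^\star+T))\le O\Big(\frac{k^{12}\|v\|^2}{\eta^3T^3}\Big),\qquad \frac{\|v\|}{4m_{\tau_i}}\le\|w_i(T^\star+T)\|\le\frac{4\|v\|}{m_{\tau_i}}.\tag{1}$$

Its proof has each student align at once with $v_{\tau_i}$. In Eq. (25) of that paper, the overlaps with the other teachers are bounded at all times by an estimate that is only assumed at time zero. In fact these overlaps grow to $k^{-1/2}$. We therefore ask:

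**Which teacher does each student learn, and when do the bounds (1) hold?**

**Theorem 1** (Informal). *The norm bound in (1) can fail with probability arbitrarily close to one. Both bounds hold, with $k$ in place of $k^{12}$, if the initial overlaps are nearly equal and, for $k\ge3$, the $m_l$ are nearly equal. For $k=1$ no extra condition is needed.*

**Technical challenges.**

- All students merge at a saddle, and we must carry the initial labels through it. One variation-of-constants estimate covers both the growth and the escape, and shows that GD follows a single curve out of the saddle.
- The minimizers are degenerate. We observe that the two usual parts of the residual are almost orthogonal, which gives the cubic rate without test functions or Hessian formulas.

## 2 RELATED WORK

**Teacher-student dynamics:** The plateau before specialization goes back to Saad and Solla (1995), and early alignment to Maennel et al. (2018). Xu and Du (2023) treat $k=1$. Tian (2017, Theorem 7) proves convergence of gradient flow for $m=k$ from permutation-symmetric starts. Appendix D.1 uses his two-dimensional reduction and reproves the case we need.

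The closest work is Li et al. (2026). They show that the mean teacher direction maximizes the correlation with the target. For $m=k=2$ they classify the critical points and establish collapse followed by splitting. Appendix D.2 reproves a special case of their classification. Our setting includes $m>k$, more teachers and discrete steps.

Escape along a top eigenvector is used by Li et al. (2021) and Jacot et al. (2021). We construct the escape curve by the classical Lyapunov–Perron method.

**Local convergence:** The residual decomposition and descent direction in Appendix E are due to Zhou et al. (2021). The choice of a nearby minimizer, which gives the rate $T^{-3}$, is due to Xu and Du (2023). We assume no convergence result from any of these papers.

## 3 NOTATIONS, PROBLEM SETTING, AND ASSUMPTIONS

### 3.1 NOTATIONS

Write $\bar w=w/\|w\|$, $\theta_{il}=\angle(w_i,v_l)$ and $\epsilon=\sigma\sqrt d/\|v\|$. Norms are Euclidean for tuples of vectors and Gaussian $L^2$ for functions.

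In proofs we scale so that $\|v\|=1$. By (2) below, GD stays in the span of the teachers and the initial students. We may therefore work in $\mathbb R^{m+k}$, and no constant depends on $d$.

Put $u=k^{-1/2}\sum_lv_l$ and $U=(u,\dots,u)$. Let $P$ be the orthogonal projection onto the span of the differences $v_l-v_{l'}$. Let $P_\perp$ project onto the orthogonal complement of the teachers.

### 3.2 CLOSED FORM OF THE GRADIENT

Let $\theta=\angle(w,w')$ and $h(\theta)=\sin\theta+(\pi-\theta)\cos\theta$, a decreasing function on $[0,\pi]$. The standard formulas (Tian, 2017) are $\mathbb E\,\phi(\langle w,x\rangle)\phi(\langle w',x\rangle)=\|w\|\|w'\|h(\theta)/2\pi$ and

$$-\nabla_iL=F(w_i)-\sum_jG(w_i,w_j),\tag{2}$$

where

$$G(w,w')=\frac{\|w'\|\sin\theta\,\bar w+(\pi-\theta)w'}{2\pi},\qquad F(w)=\sum_lG(w,v_l).$$

Thus $F$ is bounded and $0$-homogeneous, and $\nabla L$ is locally Lipschitz where no student vanishes.

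With $\theta_0=\arccos k^{-1/2}$, define

$$2\pi\gamma=kh(\theta_0),\qquad 2\pi\lambda_\perp=k\sin\theta_0,\qquad 2\pi\lambda=k\sin\theta_0+1/\sin\theta_0,$$

except that $\lambda=1/4$ when $k=1$. Then $F(u)=\gamma u$ and $\lambda_\perp<\lambda<\gamma<4\lambda$. For $k\ge2$ these inequalities follow from $1/\sin\theta_0<(\pi-\theta_0)\sqrt k<3k\sin\theta_0$.

Finally put $s_\infty=2\gamma/m$ and $\nu=\lambda/s_\infty>m/8$. The point $s_\infty U$ is critical for $L$.

### 3.3 ASSUMPTIONS

These are the assumptions of the ZLC theorem.

**Assumption 1** (Weak recovery). *Initially $\theta_{i\tau_i}=\pi/2-\zeta_i$ with $0<\zeta_i=\Theta(1)$, and $|\theta_{il}-\pi/2|\le\zeta=o(1)$ for $l\ne\tau_i$.*

**Assumption 2** (Teachers). *The $v_l$ are orthogonal and have norm $\|v\|$.*

**Assumption 3** (Group sizes). *$m/(3k)\le m_l\le3m/k$ for every $l$.*

**Remark:** In the ZLC proof, probability is used only to bound the lengths $\|w_i(0)\|$. We follow this convention: the directions are given and satisfy the assumptions, and the lengths, which are independent of them, are random. Appendix F treats two other readings. One makes the ZLC theorem vacuous, and under the other it is again false.

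## 4 MAIN RESULTS

### 4.1 MAIN THEOREMS

Fix any $\zeta_*\in(0,\pi/2]$. Each theorem asserts that there are $c,C>0$, depending only on $m,k,\zeta_*$, for which it holds under Assumptions 1–3 and

$$\zeta\le c,\qquad\epsilon\le c,\qquad\eta\le c\epsilon,\qquad d\ge C\log(2m/\delta).$$

Set $T^\star=\lceil9\log(1/\epsilon)/(m\eta)\rceil$.

**Theorem 2** (Counterexample). *Let $k=2$ and $m_{\tau_1}\ge5$. Suppose $|\zeta_1-\zeta_*|\le c$ and $\zeta_i\le c$ for $i\ge2$. With probability at least $1-\delta$, for all $T\ge T^\star$,*

$$\|w_1(T)\|\ge0.9\|v\|>4\|v\|/m_{\tau_1}.$$

**Remark:** The choice $(m_1,m_2)=(5,1)$ satisfies Assumption 3. All the $\zeta_i$ can be fixed positive constants while $\zeta$, $\sigma$ and $\eta$ are made as small as desired, so this contradicts (1). Taking $m_1=m_2=m/2$ shows that no absolute constant can replace the $4$.

**Theorem 3** (Corrected theorem). *There are constants $\Gamma_k>1$, depending only on $k$, with $\Gamma_1=\Gamma_2=\infty$, such that the following holds. Suppose that*

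*(a) $k=1$, or $|\zeta_i-\zeta_*|\le c$ for all $i$;*

*(b) $m_l\le\Gamma_km_{l'}$ for all $l,l'$.*

*With probability at least $1-\delta$, for all $T\ge1$ and all $i$,*

$$L(W(T^\star+T))\le\frac{21600\,k\|v\|^2}{\eta^3T^3},\qquad\frac{0.9\|v\|}{m_{\tau_i}}\le\|w_i(T^\star+T)\|\le\frac{1.1\|v\|}{m_{\tau_i}}.$$

**Remark:** Any larger $T^\star$ also works. If the Gaussian law is conditioned on weak recovery, then (a) holds with high probability in high dimension, and (b) does at large width (Appendix F).

### 4.2 SUMMARY OF THE PHASES

| Phase | Steps | Outcome |
|---|---|---|
| 1: Collapse | $o(1/\eta)$ | All students turn toward $u$, and small offsets record their initial overlaps. |
| 2: Splitting | $O(\log(1/\epsilon)/\eta)$ | GD approaches $s_\infty U$ and, for $k\ge2$, leaves along the *centered* offsets. |
| 3: Local convergence | $T$ | GD stays near one minimizer and $L=O(T^{-3})$. |

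The centering explains the counterexample. A student whose preference for $v_1$ is weaker than average is pushed toward $v_2$.

### 4.3 PROOF OVERVIEW

We state four propositions, proved in the appendices, and deduce both theorems from them.

A *labelling* is a surjection $i\mapsto\kappa_i$ from $[m]$ to $[k]$. It has class sizes $n_l$, proportions $p_l=n_l/m$, and an associated minimizer $W^\kappa=(v_{\kappa_i}/n_{\kappa_i})_i$.

#### 4.3.1 Phase 1 - Collapse

A *model start* is a tuple $Y$ of unit vectors $y_i=a_iv_{l_i}+P_\perp y_i$ with $a_i\ge0$. For $k\ge2$ we require that some $a_i$ is positive and that all positive $a_i$ are equal.

**Proposition 1.** *From a model start $Y$, the solution of $\dot y_i=F(y_i)$ satisfies*

$$Y(t)=\gamma tU+b(t)\big(PY+o(1)\big)\qquad(t\to\infty)$$

*for a scalar function with $b(t)\to\infty$ and $b(t)=o(t)$.*

#### 4.3.2 Phase 2 - Splitting

Put $E_i=Py_i-\frac1m\sum_jPy_j$. By Appendix A, exactly one solution of $\dot\Xi=-\nabla L(\Xi)$ satisfies

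$$\Xi(t)=s_\infty U+e^{\nu t}E+O(e^{2\nu t})\qquad(t\to-\infty).\tag{3}$$

Let $\widetilde W$ be the piecewise linear curve with $\widetilde W(\eta T)=W(T)$.

**Proposition 2.** *Take a sequence of GD runs with $\epsilon\to0$, $\eta/\epsilon\to0$ and $W(0)/\epsilon\to Y$, a model start. There are times $t_1\le\frac8m\log(1/\epsilon)+o(1)$ such that $\widetilde W(t_1+t)\to\Xi(t)$ locally uniformly in $t$.*

**Proposition 3.** *There are $\Gamma_k$ as in Theorem 3 with the following property. If $E$ is a positive multiple of $(v_{\kappa_i}-\sum_lp_lv_l)_i$ and all ratios $n_l/n_{l'}$ are at most $\Gamma_k$, then $\Xi(t)\to W^\kappa$ as $t\to\infty$.*

#### 4.3.3 Phase 3 - Local Convergence

**Proposition 4.** *There is an open ball $B$ about $W^\kappa$, of radius at most $1/(10m)$, such that for small $\eta$, GD started in $B$ stays in $B$ and satisfies $L(W(T))\le21600k/(\eta T)^3$.*

**Proof of Theorems 2 and 3.** There are finitely many choices of $\tau$, so fix one. For Theorem 3 let $\kappa=\tau$. For Theorem 2 assume $\tau_1=1$ and let $\kappa=(1,2,\dots,2)$.

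By the chi-square tail bound, all initial lengths lie in $[(1-c)\epsilon,(1+c)\epsilon]$ with probability at least $1-2me^{-dc^2/8}$. This is at least $1-\delta$ for $C=8/c^2$. We claim that, for small $c$, every such run enters $B$ by step $T^\star$. Proposition 4 then gives both theorems.

If the claim fails, there are failing runs with $c\to0$. Along a subsequence, $W(0)/\epsilon$ converges to a model start. Put $a=\sin\zeta_*$.

- In Theorem 3 with $k\ge2$, we have $Py_i=aPv_{\tau_i}$. Hence $E_i=a(v_{\kappa_i}-\sum_lp_lv_l)$. For $k=1$ both sides vanish.
- In Theorem 2, we have $PY=\frac a2(v_1-v_2,0,\dots,0)$. Hence $E_i=\frac a2(v_{\kappa_i}-\sum_lp_lv_l)$.

By Proposition 3, $\Xi(t)\in B$ for some fixed $t$. By Proposition 2, the runs eventually lie in $B$ at step $\lfloor(t_1+t)/\eta\rfloor\le T^\star$. This is a contradiction. ∎

## 5 CONCLUSION

Weak recovery does not determine which teacher a student learns. The outcome depends on how its overlap compares with those of the other students. This refutes the ZLC theorem and leads to a short proof of a corrected version.

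We neither prove nor refute the loss bound in (1) under Assumptions 1–3 alone. We do not know whether (b) is needed for $k\ge3$; only Proposition 3 uses it. Our thresholds come from compactness, so we do not quantify their dependence on the constants $m$ and $k$.

## A THE GRADIENT NEAR THE MEAN DIRECTION

Let $A=\lambda P+\lambda_\perp P_\perp$ and $(M_sZ)_i=\frac1sAz_i-\frac12\sum_jz_j$. The operators $M_s$ are symmetric, commute with each other, and have eigenvalues at most $\lambda/s$. Moreover $M_sE=(\lambda/s)E$.

**Lemma 1.** *For $0<s\le s_\infty$ and $\|Z\|/s$ small,*

$$-\nabla L(sU+Z)=(\gamma-ms/2)U+M_sZ+N_s(Z),$$

*where $N_s(0)=0$ and $\|N_s(Z)-N_s(Z')\|\le Cs^{-2}(\|Z\|+\|Z'\|)\|Z-Z'\|$.*

*Proof.* For $k\ge2$, $F$ is smooth near $u$, and $F(su+z)=F(u+z/s)$. At $u$, in a direction $z\perp u$, the angle to $v_l$ has derivative $-\langle z,v_l\rangle/\sin\theta_0$. These derivatives sum to zero. Hence $2\pi DF(u)z=k\sin\theta_0\,z+Pz/\sin\theta_0$. Since $DF(u)u=0$, we get $DF(u)=A$.

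For the student terms, write

$$G(w,w')=\frac{w'}2+\frac{\|w'\|}{2\pi}\big[\theta(\bar w-\bar w')+(\sin\theta-\theta)\bar w\big].$$

On $\|Z\|\le\rho$, both $\theta$ and $\bar w-\bar w'$ have size $O(\rho/s)$ and Lipschitz constant $O(1/s)$. So the last term has Lipschitz constant $O(\rho/s^2)$. For $k=1$ the same identity handles $F$, with $A=0$. ∎

**Lemma 2.** *Let $\nu>0$, $ME=\nu E$, and $\|e^{tM}\|\le Ce^{\nu t}$ for $t\ge0$. Let $N(0)=0$ and $\|N(Z)-N(Z')\|\le C(\|Z\|+\|Z'\|)\|Z-Z'\|$ near $0$. Then $\dot Z=MZ+N(Z)$ has exactly one solution with $Z(t)=e^{\nu t}E+O(e^{2\nu t})$ as $t\to-\infty$. If $M,N,E$ vary continuously with a parameter and these bounds are uniform, then $Z(t)$ varies continuously.*

*Proof.* By variation of constants, such a solution is a fixed point of

$$Z\mapsto e^{\nu t}E+\int_{-\infty}^te^{(t-t')M}N(Z(t'))\,dt'.$$

Consider the ball $\sup_{t\le-t_*}e^{-\nu t}\|Z(t)\|\le\|E\|+1$. On it, the integral is $O(e^{2\nu t})$ and the map has Lipschitz constant $O(e^{-\nu t_*})$. For large $t_*$ it is a contraction of the ball. Its iterates are continuous in the parameter and converge uniformly. ∎

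## B PHASE 1 (COLLAPSE)

*Proof of Proposition 1.* Consider one student $y$, with $l_i=1$. Let $\theta_l=\angle(y,v_l)$, $y^l=\langle y,v_l\rangle$ and $S=\sum_l\sin\theta_l$. Then

$$2\pi\dot y^l=S\cos\theta_l+\pi-\theta_l,\qquad2\pi\|y\|\,P_\perp\dot y=S\,P_\perp y.$$

Every $y^l$ starts nonnegative and so grows at rate at least $1/4$. Thus $\|y\|=\Theta(1+t)$. Since $\pi-\theta_1\ge\pi/2+\cos\theta_1$,

$$2\pi\|y\|\,\dot y^1\ge(S+\pi/2+1)\,y^1.$$

For $k\ge2$, symmetry gives $y^2=\dots=y^k$. So $Py=D\,Pv_1$ with $D=y^1-y^2$. If $a_i=0$, then $D\equiv0$. Otherwise $D>0$ and

$$2\pi\|y\|\,\dot D=(S+Q)D,\qquad Q=\frac{\theta_2-\theta_1}{\cos\theta_1-\cos\theta_2}=\frac{(\theta_2-\theta_1)/2}{\sin\frac{\theta_2-\theta_1}2\,\sin\frac{\theta_1+\theta_2}2}\le\frac\pi2.$$

The last bound uses $\theta_2-\theta_1\le\pi/2\le\theta_1+\theta_2\le\pi$.

Comparing rates and using $\int dt/\|y\|=\infty$, we find that $D/y^1$ and $P_\perp y/y^1$ tend to zero. Hence $\bar y\to u$ and $y=\gamma tu+o(t)$. For $k=1$ we have $P=0$, and $b=\sqrt{t(1+\|Y(t)-\gamma tU\|)}$ completes the proof.

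For $k\ge2$ we have $S\to2\pi\lambda_\perp$, and $S+Q\to2\pi\lambda$ when $a_i>0$. Therefore

$$\|P_\perp y\|\le t^{\lambda_\perp/\gamma+o(1)},\qquad D=t^{\lambda/\gamma+o(1)}\quad\text{if }a_i>0.$$

The range of $A$ is orthogonal to $u$, so $\langle F(y),u\rangle=\gamma+O(\|\bar y-u\|^2)$. Integration gives

$$\langle y,u\rangle=\gamma t+O\big(1+t^{2\lambda/\gamma-1+o(1)}\big).$$

All students with $a_i=a>0$ share the same function $D$. Take $b=D/a$. The other terms are $o(b)$ because $\lambda_\perp<\lambda<\gamma$. ∎

## C PHASE 2 (REACHING THE ESCAPE CURVE)

*Proof of Proposition 2.* Let $s(t)=s_\infty(1-e^{-mt/2})$, so that $\dot s=\gamma-ms/2$. Put $Z=\widetilde W-sU$. Here $o(1)$ refers to the sequence of runs.

**Entry.** By (2), $W/\epsilon$ is an Euler scheme with step $\eta/\epsilon$ for $\dot y_i=F(y_i)+O(\epsilon)$. Thus $Z(\epsilon J)/\epsilon\to Y(J)-\gamma JU$ for each fixed $J$. Let $J\to\infty$ slowly enough along the sequence, and put $t_0=\epsilon J$ and $\beta_0=\epsilon b(J)$. Proposition 1 gives

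$$t_0\to0,\qquad Z(t_0)=\beta_0(PY+o(1)),\qquad\epsilon\le\beta_0=o(s(t_0)).$$

**Growth.** Define $\beta(t)=\beta_0\exp\int_{t_0}^t\lambda/s$. Differentiation gives

$$\frac d{dt}\frac\beta s=-(\gamma-\lambda)\frac\beta{s^2}+\frac m2\frac\beta s.\tag{4}$$

Since $\gamma>\lambda$ and $\beta/s=\dot\beta/\lambda$, integrating yields

$$\frac{\beta(t)}{s(t)}+\int_{t_0}^t\frac\beta{s^2}=O(\beta(t))+o(1).\tag{5}$$

Fix a small $\rho>0$. As long as $\beta\le\rho$ and $\|Z\|\le(\|PY\|+1)\beta$, (5) makes $\|Z\|/s$ small. Lemma 1 then gives

$$\dot Z=M_sZ+O(\beta^2/s^2+\eta/s).$$

The term $\eta/s$ accounts for evaluating the gradient at the previous iterate, which is at distance $O(\eta)=o(s)$.

The linear propagator from $t'$ to $t$ has norm at most $\beta(t)/\beta(t')$. The operator $M_s-\lambda/s$ vanishes on $E$ and acts as $-m/2$ on $PY-E$. Also $\int_{t_0}^t\eta/(s\beta)\le\eta/(\lambda\beta_0)=o(1)$. Variation of constants and (5) therefore give

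$$\frac{Z(t)}{\beta(t)}=E+e^{-m(t-t_0)/2}(PY-E)+O(\beta(t))+o(1).\tag{6}$$

The first two terms are orthogonal, and their sum has norm at most $\|PY\|$. For small $\rho$, (6) strictly improves the assumed bound on $Z$. So (6) holds until $\beta=\rho$.

**Exit.** Define $t_1$ by $\beta(t_1)=1$. Since $\lambda/s\ge\nu$, we have $t_1\le t_0+\nu^{-1}\log(1/\epsilon)$. By (4), $\beta/s\le o(1)e^{mt/2}$, so $t_1\to\infty$. Hence $s(t_1+t)\to s_\infty$ and $\beta(t_1+t)\to e^{\nu t}$.

By Arzelà–Ascoli, every subsequence of the Euler polygons $\widetilde W(t_1+\cdot)$ has a further subsequence converging to a gradient flow on $\{e^{\nu t}<\rho\}$. By (6) the limit satisfies (3), so it is $\Xi$. Convergence of Euler's method extends this to later times. ∎

## D PHASE 2 (FINAL STATE)

We prove Proposition 3. For $k=1$ we have $\Xi\equiv s_\infty U=W^\kappa$, so let $k\ge2$.

By uniqueness, $\Xi$ is fixed by every orthogonal symmetry of $L$ that fixes $U$ and $E$. It therefore lies in the teacher span, and students with equal labels coincide. The sums $g_l(t)=\sum_{\kappa_i=l}\Xi_i(t/m)$ solve

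$$\dot g_l=-p_l\nabla_lL(g_1,\dots,g_k).\tag{7}$$

They leave the equilibrium $g_l=2\gamma p_lu$ in the direction $p_l(v_l-\sum_jp_jv_j)$. We must show that $g_l\to v_l$.

The loss strictly decreases along a nonconstant orbit of (7). If the orbit is bounded and stays away from $g_l=0$, its limit points are therefore equilibria.

### D.1 NEARLY EQUAL GROUPS

System (7) makes sense for every positive probability vector $p$. Its linearization is $z_l\mapsto Az_l/(2\gamma)-\frac{p_l}2\sum_jz_j$. This is self-adjoint for the weights $1/p_l$, with top eigenvalue $\lambda/(2\gamma)$. The remainder is bounded as in Lemma 1. By Lemma 2, the orbit is unique and depends continuously on $p$.

First take $p_l=1/k$. By symmetry, $g_l=\alpha v_l+\alpha'\sum_jv_j$. Let $r=\|g_1\|$, and let $\theta,\theta',\varphi$ be the angles from $g_1$ to $v_1,v_2,g_2$. Since $2\gamma/k=h(\theta_0)/\pi<1$, the orbit begins in the sector

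$$\alpha>0,\qquad\alpha'>0,\qquad r<1.$$

With $Q=(\theta'-\theta)/(\cos\theta-\cos\theta')\ge1$, formula (2) gives

$$2\pi k\,\dot\alpha=\frac\alpha r\big[\sin\theta+(k-1)(\sin\theta'-r\sin\varphi)+Q-r\varphi\big],$$

$$2\pi k\,\dot r=h(\theta)-\pi r+(k-1)\big(h(\theta')-rh(\varphi)\big).$$

In the closed sector, every teacher coordinate of $\bar g_1$ is at least $\cos\theta'\ge0$. The coordinates of $\bar g_2$ are nonnegative and sum to at least $1$. Hence $\varphi\le\theta'\le\pi/2$. Also

$$Q-(\theta'-\theta)=Q(1-\cos\theta+\cos\theta')\ge1-\cos\theta.$$

We draw three conclusions.

- The bracket in $\dot\alpha$ is at least $\sin\theta+1-\cos\theta-\theta$, which is positive on $(0,\pi/2]$. So $\dot\alpha>0$ whenever $\alpha,\alpha'>0$.
- If $r=1$ and $\alpha'>0$, then $\dot r<0$.
- If $\alpha'=0$ and $r<1$, then (2) gives $\dot\alpha'=(1-r)/(4k)>0$.

The corner $\alpha'=0$, $r=1$ is the equilibrium $g_l=v_l$. So the orbit stays in the sector with $\alpha$ increasing, and this corner is its only possible limit point.

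Now let $p$ be near uniform, and put $V=(v_l)_l$. Lemma 3 below, with $m=k$, shows that near $V$

$$\frac d{dt}\sum_l\frac{\|g_l-v_l\|^2}{p_l}\le-2L\le-\frac{\|g-V\|^3}{5\sqrt k}.$$

A fixed ball about $V$ is thus attracted to $V$ for all such $p$. The orbit for uniform $p$ enters this ball, so the orbits for nearby $p$ do too. Since (7) involves only $k$ and $p$, this gives $\Gamma_k>1$.

### D.2 TWO TEACHERS, ARBITRARY GROUPS

Let $r_i=\|g_i\|$. Let $\psi_i$ be the angle from $u$ to $g_i$, measured toward $v_i$, and put $\varphi=\psi_1+\psi_2$. Define $H(\psi)=h(|\psi-\frac\pi4|)+h(\psi+\frac\pi4)$ and $q=-H'$. Then

$$\frac{q(\psi)}{\sqrt2}=\begin{cases}\frac{3\pi}4\sin\psi-\psi\cos\psi,&0\le\psi\le\frac\pi4,\\[2pt](\pi-\psi)\sin\psi-\frac\pi4\cos\psi,&\frac\pi4\le\psi\le\frac{3\pi}4,\end{cases}$$

which is positive except at $0$. For $\{i,j\}=\{1,2\}$, system (7) becomes

$$\frac{2\pi}{p_i}\dot r_i=H(\psi_i)-\pi r_i-r_jh(\varphi),\qquad\frac{2\pi r_i}{p_i}\dot\psi_i=r_j(\pi-\varphi)\sin\varphi-q(\psi_i).$$

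**The orbit is trapped.** It begins in

$$\Omega=\{0<r_i<2,\ \ 0<\psi_i<3\pi/4,\ \ \varphi<\pi\}.$$

Where $r_i=0$ or $\varphi=0$, the network is a single neuron, with loss $\frac12\|f^\star\|^2+r^2/4-rH(\psi)/2\pi$. This is smallest at $\psi=0$, $r=2\gamma$, where it equals the loss at the starting saddle. So the orbit stays away from these points as time increases.

On the other faces the field points strictly inward:

- At $r_i=2$, because $H<2\pi$.
- At $\psi_i=0$, because $q(0)=0$ and $0<\varphi<\pi$.
- At $\psi_i=3\pi/4$, because $q=\pi/2>2(\pi/4)^2$.
- At $\varphi=\pi$, because $q(\psi_1),q(\psi_2)>0$.

All limit points are therefore equilibria inside $\Omega$.

**The equilibrium is unique.** Put $\theta_{il}=\angle(g_i,v_l)$ and $c_i=\sin\theta_{i1}+\sin\theta_{i2}-r_j\sin\varphi$. The equation $\dot\psi_i=0$ reads

$$\frac{(\pi-\varphi)c_i}{\sqrt2}=\begin{cases}(\pi-\psi_j)\cos\psi_i-\frac{3\pi}4\sin\psi_i,&\psi_i\le\frac\pi4,\\[2pt]\frac\pi4\cos\psi_i-\psi_j\sin\psi_i,&\psi_i\ge\frac\pi4.\end{cases}\tag{8}$$

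Subtracting the two equations $\nabla_iL=0$ gives

$$c_1\bar g_1-c_2\bar g_2+\sum_l(\theta_{2l}-\theta_{1l})v_l=\varphi(g_1-g_2).$$

Take the component normal to $g_i$ and eliminate $r_j\sin\varphi$ using the definition of $c_i$. Only the set $I$ of teachers strictly between the students contributes:

$$\varphi c_i+c_j\sin\varphi=2\sum_{l\in I}\theta_{jl}\sin\theta_{il}.\tag{9}$$

Solving these two equations, and using that $\sin t/t$ decreases,

$$(\varphi^2-\sin^2\varphi)c_i=2\sum_{l\in I}\big(\varphi\,\theta_{jl}\sin\theta_{il}-\theta_{il}\sin\varphi\sin\theta_{jl}\big)\ge0.$$

Assume $\psi_1\ge\psi_2$. If $\psi_1\le\pi/4$, then $I$ is empty and $c_1=c_2=0$. By (8), $\psi_1=\psi_2=\pi/4$, and then $r_1=r_2=1$. This is the teacher.

Suppose instead that $\psi_1>\pi/4$. Then (8) and $c_1\ge0$ force $\psi_1<\pi/2$ and $\psi_2<\pi/4$. So $I=\{1\}$, and the angles $a=\psi_1-\pi/4$ and $b=\psi_2+\pi/4$ satisfy $0<a<b<\pi/2$. Put $\Delta=b\sin a-a\sin b>0$. Equation (9) gives

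$$(\varphi-\sin\varphi)(c_1-c_2)=2\Delta>0.$$

But (8) and $\frac\pi2\cos b\ge\frac\pi2-b$ give

$$(\pi-\varphi)(c_2-c_1)=(\tfrac{3\pi}2-a)\cos b-(\tfrac\pi2-b)\cos a+\Delta>0.$$

This contradiction proves Proposition 3. ∎

## E PHASE 3 (LOCAL CONVERGENCE)

Let $\mathcal M$ be the affine space defined by $w_i\in\mathbb Rv_{\kappa_i}$ and $\sum_{\kappa_i=l}w_i=v_l$.

**Lemma 3.** *If $B$ is a small enough ball about $W^\kappa$, then for all $W\in B$ and $\widehat W\in B\cap\mathcal M$,*

$$\langle\nabla L(W),W-\widehat W\rangle\ge L(W),\qquad\operatorname{dist}(W,\mathcal M)^3\le10\sqrt k\,L(W).$$

*Proof.* Here $o(1)$ refers to the radius of $B$ tending to zero. Put $\theta_i=\angle(w_i,v_{\kappa_i})$ and $r_l=\sum_{\kappa_i=l}w_i-v_l$. Let $\chi_i(x)$ indicate that $\langle w_i,x\rangle$ and $\langle v_{\kappa_i},x\rangle$ have opposite signs.

For $b\ne0$ we have $\phi(a)=a\mathbf 1_{b>0}+|a|\mathbf 1_{ab<0}$. Hence $R=R_1+R_2$ almost everywhere, where

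$$R_1=\sum_i|\langle w_i,x\rangle|\chi_i,\qquad R_2=\sum_l\langle r_l,x\rangle\mathbf 1_{\langle v_l,x\rangle>0}.$$

The same identity gives

$$\langle\nabla L,W-\widehat W\rangle=2L+\langle R,\widehat R_1\rangle,\qquad\widehat R_1=\sum_i|\langle\hat w_i,x\rangle|\chi_i.$$

The linear map $r\mapsto R_2$ is injective, because $\nabla R_2$ jumps by $r_l$ across $v_l^\perp$. So $\|r\|=O(\|R_2\|)$ and $|R_2(x)|\le C\|R_2\|\|x\|$.

Both $R_1$ and $\widehat R_1$ are supported on a set of probability $o(1)$. The restriction of $R_2$ to that set thus has norm $o(1)\|R_2\|$. By Cauchy–Schwarz,

$$2L=(1+o(1))\big(\|R_1\|^2+\|R_2\|^2\big),\qquad|\langle R_2,\widehat R_1\rangle|\le o(1)\|R_2\|\|\widehat R_1\|.$$

In polar coordinates,

$$\mathbb E\langle\bar w_i,x\rangle^2\chi_i=\mathbb E\langle v_{\kappa_i},x\rangle^2\chi_i=\frac2\pi\int_0^{\theta_i}\sin^2t\,dt=\Big(\frac2{3\pi}+o(1)\Big)\theta_i^3.$$

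The summands of $R_1$ are nonnegative. It follows that $\|\widehat R_1\|=O(\|R_1\|)$ and

$$\sum_i\|w_i\|^2\theta_i^3\le(3\pi+o(1))L.$$

Since $R_1,\widehat R_1\ge0$, we get $\langle R,\widehat R_1\rangle\ge\langle R_2,\widehat R_1\rangle\ge-o(1)L$. This proves the first inequality.

For the second, project each $w_i$ onto $\mathbb Rv_{\kappa_i}$ and then correct the group sums. Hölder's inequality and $\sum_i\|w_i\|^2\le k+o(1)$ give

$$\operatorname{dist}(W,\mathcal M)^2\le\sum_i\|w_i\|^2\theta_i^2+\|r\|^2\le(1+o(1))k^{1/3}(3\pi L)^{2/3}+O(L).$$

This suffices because $L=o(1)$ and $3\pi<10$. ∎

*Proof of Proposition 4.* Let $W^+=W-\eta\nabla L(W)$. Cauchy–Schwarz gives $\|\nabla_iL\|\le\|R\|$, so $\|\nabla L\|^2\le2mL$. By Lemma 3,

$$\|W^+-W^\kappa\|^2\le\|W-W^\kappa\|^2-2\eta L+2m\eta^2L.$$

So $B$ is invariant when $\eta\le1/m$.

Next take $\widehat W$ to be the projection of $W$ onto $\mathcal M$, which lies in $B$. Lemma 3 gives $\|\nabla L\|\ge(100k)^{-1/6}L^{2/3}$. Since $\nabla L$ is Lipschitz on $B$, for small $\eta$,

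$$L(W^+)\le L-\tfrac\eta2\|\nabla L\|^2\le L-\tfrac\eta2(100k)^{-1/3}L^{4/3}.$$

By convexity of $t^{-1/3}$, each step increases $L^{-1/3}$ by at least $\frac\eta6(100k)^{-1/3}$, unless the loss has reached zero. Summing over $T$ steps gives $L\le21600k/(\eta T)^3$. ∎

## F OTHER READINGS OF ASSUMPTION 1

Fix $0<\zeta<\zeta_0<\pi/2$. Let $\mathcal E$ be the event that Assumptions 1 and 3 hold with every $\zeta_i\ge\zeta_0$.

**Without conditioning.** The spherical cap bound gives $\Pr(\mathcal E)\le ke^{-d\sin^2\zeta_0/2}$. This is at most $\delta$ once $d\ge2\log(m/\delta)/\sin^2\zeta_0$. The statement "with probability $1-\delta$, $\mathcal E$ implies (1)" is then true, but would be equally true of any other conclusion.

**Conditioning on $\mathcal E$.** Given the labels, the students are independent. Given also the other overlaps, $\sin\zeta_i$ has density on $[\sin\zeta_0,1]$ proportional to

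$$f(t)=(b-t^2)_+^{(d-k-2)/2},\qquad b=1-\sum_{l\ne\tau_i}\cos^2\theta_{il}.$$

For $0<c'<1$ we have $f(t+c')\le(1-c'^2)^{(d-k-2)/2}f(t)$. So each $\zeta_i$ is close to $\zeta_0$ except with probability exponentially small in $d$. This gives (a) with $\zeta_*=\zeta_0$.

Before conditioning on Assumption 3, the labels are independent and uniform. By Hoeffding's inequality, Assumption 3 and (b) both hold with probability $1-\delta$ when $m\ge C_k\log(2/\delta)$.

Under this reading, Theorem 3 therefore gives (1) without further hypotheses when $k\le2$, when $m=k$, or when $m\ge C_k\log(2/\delta)$. The constant in $d=\Omega(\log(m/\delta))$ now depends on $m$, $k$ and $\zeta_0$.

In the ZLC proof that constant is absolute, and no absolute constant $C_0$ works. Take $k=2$, $m=6$ and a small $\zeta_*$. Let $c<\zeta_*/2$ be as in Theorem 2, and set $\zeta_0=c/2$. Conditionally on $\mathcal E$:

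- The labels are $(1,1,1,1,1,2)$ with probability at least $2^{-6}$.
- Given the labels, $\zeta_2,\dots,\zeta_6\le c$ with probability tending to one.
- Independently, $|\zeta_1-\zeta_*|\le c$ with probability $\Omega\big((1-2\sin^2\zeta_*)^{d/2}\big)$, since $f$ decreases and $b\ge1/2$.

By Theorem 2, (1) fails with probability at least of this last order. If $\zeta_*$ is small in terms of $C_0$, this exceeds $\delta=6e^{-d/C_0}$ for large $d$.
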